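\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\title{Near-Optimal Distributed Stochastic Optimization\\
of the Regularized Risk on a Ring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The DSO algorithm of Matsushima, Yun, Zhang and Vishwanathan minimizes a
regularized risk with $m$ data points and $d$ features by rotating blocks of
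the parameter around a ring of $p$ processors. Its duality gap after $T$
epochs is $O(\sqrt{d/T})$, and $O(1/\sqrt T)$ for the $L_2$ regularizer. We
give a randomized algorithm on the same ring whose gap, for Lipschitz losses
and bounded data, is $\tilde O(1/(T\sqrt{\min(m,d)}))$, and
$\tilde O(1/(\lambda T^2\min(m,d)))$ for the $L_2$ regularizer. These rates do
not depend on $p$. For dense data with $d\ge m$ they match accelerated serial
methods pass for pass, and improve on the distributed methods DSCOVR and DASVRG
by factors of $\sqrt{m/p}$ and $\sqrt p$. We also prove that for $d\ge m$ they
are optimal, up to logarithms, among zero-respecting methods with a
data-independent block schedule. The main new ingredient is an independence
property of the ring, which lets a fixed rotation of randomly chosen blocks
take the place of independent sampling.
\end{abstract}

\section{Introduction}

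Training a linear model on data points $x_1,\dots,x_m\in\RR^d$ usually means
solving
\begin{equation}\label{eq:rrm}
  \min_w\; P(w):=\lambda\sum_{j=1}^d\phi_j(w_j)
  +\frac1m\sum_{i=1}^m\ell_i(\ip{w}{x_i}).
\end{equation}
Here $\lambda>0$, the regularizers $\phi_j$ and the losses $\ell_i$ are closed,
proper and convex, and the labels are absorbed into the $\ell_i$. Support
vector machines, logistic regression and the LASSO all have this form. We write
$X$ for the matrix with rows $x_i^\top$, and $\Omega$ for the set of positions
of its non-zero entries.

Matsushima et al.~\cite{DSO} observed that the saddle-point form of
\eqref{eq:rrm} has one term for each element of $\Omega$, and that each term
involves one primal and one dual coordinate. Their distributed stochastic
optimization (DSO) algorithm cuts $X$ into $p\times p$ blocks. In an
\emph{inner iteration}, each of $p$ processors works on one block and then
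passes about $d/p$ coordinates of $w$ to its neighbor on a ring. An
\emph{epoch} consists of $p$ inner iterations. Their main theorem assumes that
$\lambda$, the norms of the primal and dual variables, and the derivatives of
$\phi_j$ and of the conjugates $\ell_i^\star$ are bounded by a constant; the
proof also uses such a bound on $\|x_i\|$. It states that the duality gap after
$T$ epochs is $O(\sqrt{d/T})$ and, under mild further conditions,
$O(1/\sqrt T)$ when $\phi_j(s)=s^2/2$. Since neither bound depends on $p$, DSO
has a linear speed-up over its own serial version.

Faster methods are now available. For Lipschitz losses and normalized data,
batch primal-dual methods reach error $O(1/T)$ in $T$ passes, and serial
variance-reduced methods reach $\tilde O(1/(T\sqrt m))$. The distributed
variance-reduced methods of \cite{DSCOVR} and \cite{DSVRG} give
$\tilde O(1/(T\sqrt p))$ and $\tilde O(\sqrt{p/m}/T)$ for the same work and
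traffic per processor as $T$ epochs (see Section~\ref{sec:related}). When
$1\ll p\ll m$, both lose a polynomial factor against the serial rate.

We show that this loss can be avoided. Our contributions are:
\begin{itemize}
\item We give a randomized variant of DSO, called R-DSO, with rate
  $\tilde O(1/T)$ in general and $\tilde O(1/T^2)$ for strongly convex
  regularizers. The rates hold for every $p$. They scale with the largest norm
  of a row or column of $X$, where batch methods pay for its spectral norm
  (Theorem~\ref{thm:main}).
\item We deduce the rate $\tilde O(1/(T\sqrt{\min(m,d)}))$ for all bounded data
  and Lipschitz losses, together with a version that preserves sparsity
  (Corollary~\ref{cor:lip}).
\item We prove a lower bound for data-independent block schedules that matches
  these rates up to logarithms when $d\ge m$ (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Reformulating the Saddle-Point Problem}\label{sec:reform}

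As in \cite{DSO}, we have $P(w)=\sup_\alpha f(w,\alpha)$, where
\[
  f(w,\alpha):=\lambda\sum_j\phi_j(w_j)-\frac1m\ip{\alpha}{Xw}
  -\frac1m\sum_i\ell_i^\star(-\alpha_i).
\]
Given radii $D_w,D_\alpha>0$, we measure accuracy by the duality gap
\[
  \varepsilon(\bar w,\bar\alpha):=
  \sup_{\|\alpha\|\le D_\alpha}f(\bar w,\alpha)
  -\inf_{\|w\|\le D_w}f(w,\bar\alpha).
\]
Norms are Euclidean, and $\|z\|_H^2:=\ip{z}{Hz}$. Let $n:=m+d$, and assume
$n\ge4$. Let $\rho>0$ be an upper bound on the norm of every row and every
column of $X$, and put $\nu:=\rho/m$. For $z=(w,\alpha)\in\RR^n$ define
\[
  \Phi(z):=\lambda\sum_j\phi_j(w_j)+\frac1m\sum_i\ell_i^\star(-\alpha_i),
  \qquad Bz:=\frac1m\,(-X^\top\alpha,\;Xw).
\]
The matrix $B$ is skew-symmetric. Let $\diag(s,s')$ be the diagonal matrix with
$s$ on the coordinates of $w$ and $s'$ on those of $\alpha$. We treat three
cases together, using the following matrices $\Sigma,H_0$ and weights
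$\omega_k$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Case & $\Sigma$ & $H_0$ & $\omega_k$\\ \hline
(a) general & $0$ & $\nu\diag(D_\alpha/D_w,\,D_w/D_\alpha)$ & $1$\\
(b) all $\phi_j$ $1$-strongly convex & $\diag(\lambda,0)$
  & $\diag(2\lambda/n,\,2\nu^2/\lambda)$ & $k$\\
(c) also all $\ell_i$ $(1/\gamma)$-smooth & $\diag(\lambda,\gamma/m)$
  & $\Sigma$ & $\vartheta(1+\vartheta)^{k-1}$\\ \hline
\end{tabular}
\end{center}
Here $\vartheta:=\min\{1,\sqrt{\lambda\gamma m}/\rho\}$. In each case
$\Phi_0:=\Phi-\frac12\|\cdot\|_\Sigma^2$ is convex and separable. We count the
proximal map of a multiple of one of its scalar terms as one operation. These
maps are explicit for the hinge, absolute and squared losses, and for the
$L_1$, $L_2$ and elastic net regularizers.

Put $W_k:=\omega_1+\dots+\omega_k$ and $H_k:=H_0+W_k\Sigma=\diag(s_k,s_k')$.
The table gives, for all $k\ge1$,
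\begin{equation}\label{eq:params}
  s_ks_k'\ge\omega_k^2\nu^2\qquad\text{and}\qquad H_k\preceq nH_{k-1}.
\end{equation}

The outer loop of our algorithm is an inexact proximal point method. Its $k$-th
step starts from a center $c^{k-1}$ and forms
\begin{equation}\label{eq:form}
  \Psi(z):=\omega_k\Phi_0(H_k^{-1/2}z)-\ip{H_{k-1}c^{k-1}}{H_k^{-1/2}z},
  \qquad S:=\omega_kH_k^{-1/2}BH_k^{-1/2}.
\end{equation}
It then looks for the point $z^*$ with
\begin{equation}\label{eq:sub}
  0\in\partial\Psi(z^*)+z^*+Sz^*.
\end{equation}
The operator in \eqref{eq:sub} is maximal and $1$-strongly monotone, so $z^*$
exists and is unique. It is the fixed point of $\cP(z):=\prox_\Psi(-Sz)$. The
solver for \eqref{eq:sub} uses only the following properties, the last of which
comes from \eqref{eq:params}:
\begin{equation}\label{eq:normal}
  \Psi(z)=\sum_a\psi_a(z_a)\text{ is closed, proper and convex},\qquad
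  S^\top=-S,\qquad \sum_bS_{ab}^2\le1\ \text{ for all }a.
\end{equation}
The spectral norm of $S$ is at most $\sqrt n$, and it can be of that order.

\subsection{Stochastic Optimization}

The indices $a,b$ range over all $n$ variables. Call $\{a,b\}$ an \emph{edge}
if $S_{ab}\ne0$. Edges correspond to elements of $\Omega$, and each joins a row
variable $\alpha_i$ to a column variable $w_j$. Let $n_a$ be the number of
edges at $a$.

Fix an \emph{anchor} $v\in\RR^n$, and let $g:=v+Sv$. For a non-empty set $E$ of
edges, let $n_a^E$ count its edges at $a$, and set
\[
  \eta:=\frac1{100},\qquad
  \beta_E:=4\Big(1-\big(1-\tfrac1{4|E|}\big)^{|E|}\Big)\in[\tfrac78,1],
  \qquad \eta_E:=\frac{\eta}{\beta_E}.
\]
A \emph{local pass} over $E$ from a point $y$ starts at $z=y$ and makes $|E|$
updates. Each update draws $\{a,b\}\in E$ independently and uniformly, and
applies
\begin{equation}\label{eq:update}
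  z_a\leftarrow\prox_{(\eta_E/n_a)\psi_a}\Big(z_a-\frac{z_a-y_a}{4n_a^E}
  -\eta_E\Big[\frac{g_a}{n_a}+S_{ab}(z_b-v_b)\Big]\Big)
\end{equation}
simultaneously with the same rule with $a$ and $b$ exchanged. A pass over the
empty set does nothing.

As in DSO, an update touches two coordinates and takes $O(1)$ time. The square
bracket is a variance-reduced gradient. The term before it pulls $z$ back
towards $y$, and will absorb the error caused by sampling from $E$ alone.

\section{Parallelization}

Number the processors by $\ZZ_p$. A \emph{layout} $\pi$ assigns every variable
an independent uniform label in $\ZZ_p$. Let $I_q$ and $J_q$ be the sets of
rows and columns with label $q$. We use the rotation of DSO: in inner iteration
$t=0,1,\dots$, processor $q$ holds the variables in $I_q$ and $J_{q+t}$, and
afterwards it sends the latter to processor $q-1$. One full rotation computes a
product $Sv$. Algorithm~\ref{alg:stage} follows this with a partial rotation of
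local passes.

\begin{algorithm}[h]
\caption{$\textsc{Stage}(\Psi,S,v,\pi)$}\label{alg:stage}
\begin{algorithmic}[1]
\STATE move every variable $a$ to processor $\pi(a)$; if $n_a=0$, set
  $v_a\leftarrow\prox_{\psi_a}(0)$
\STATE compute $g\leftarrow v+Sv$ by one rotation; set $z\leftarrow v$
\FOR{$t=0,\dots,\lceil p/9\rceil-1$}
\STATE $y\leftarrow v+(z-v)/(1+\eta/p)$ and $z\leftarrow y$
\FORALL{processors $q$ in parallel}
\STATE update $z$ by a local pass over $\Omega\cap(I_q\times J_{q+t})$ from $y$
\STATE send the variables in $J_{q+t}$ to processor $q-1$
\ENDFOR
\ENDFOR
\RETURN $z$
\end{algorithmic}
\end{algorithm}

The key observation concerns how information travels. It moves around the ring
in one direction, at the same speed as the column blocks. Hence, during the
first rotation, a column block that arrives at a processor has not been
influenced by the rows stored there. Those rows have not been influenced by the
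arriving columns either. Each variable therefore meets a fresh random sample of
the neighbors it has not yet met, although the order of the blocks is fixed. We
use this to show that a stage shrinks the mean squared distance to $z^*$ by a
constant factor, whatever $p$ and $\|S\|$ are.

This argument needs a layout that is independent of the subproblem and the
anchor, and we do not want to redistribute the data for every stage. So we draw
a logarithmic number $L$ of layouts in advance and reuse them in every outer
step. After $L$ stages the iterate is very close to $z^*$. We then round each
coordinate by
\[
  [x]_{h,\theta}:=\sign(x)\,h\,\lfloor |x|/h+\theta\rfloor,
  \qquad\theta\text{ uniform on }[0,1).
\]
With high probability the result equals $[z^*]_{h,\theta}$, which does not
depend on the layouts. Algorithm~\ref{alg:main} is the complete method.

\begin{algorithm}[h]
\caption{R-DSO}\label{alg:main}
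\begin{algorithmic}[1]
\STATE draw independent layouts $\pi^1,\dots,\pi^L$; store $x_i$ on processors
  $\pi^1(i),\dots,\pi^L(i)$; set $c^0\leftarrow0$
\FOR{$k=1,\dots,K$}
\STATE form $\Psi,S$ by \eqref{eq:form}; set $v^0\leftarrow H_k^{1/2}c^{k-1}$
  and $h\leftarrow\|v^0-\cP(v^0)\|/n^4$
\STATE for $l=1,\dots,L$, set $v^l\leftarrow\textsc{Stage}(\Psi,S,v^{l-1},\pi^l)$
\STATE draw a fresh $\theta_k$; set $\hat z\leftarrow[v^L]_{h,\theta_k}$ if
  $h>0$, and $\hat z\leftarrow v^0$ otherwise
\STATE $z^+\leftarrow\cP(\hat z)$,\quad $z^k\leftarrow H_k^{-1/2}z^+$,\quad
  $c^k\leftarrow H_k^{-1/2}\big(z^+-S(z^+-\hat z)\big)$
\ENDFOR
\RETURN $(\bar w,\bar\alpha):=W_K^{-1}\sum_{k=1}^K\omega_kz^k$
\end{algorithmic}
\end{algorithm}

A stage takes at most three epochs, one of which moves the variables to the new
layout. Each outer step also needs three products with $S$ and one global sum.
The whole run thus takes $T\le K(3L+4)$ epochs. The data never move after
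line~1.

\subsection{Convergence Analysis}\label{sec:conv}

\begin{theorem}\label{thm:main}
Let $p,K\ge1$, $\delta\in(0,1)$ and $L=\lceil6000\ln(Kn^6/\delta)\rceil$.
Algorithm~\ref{alg:main} stops after $T\le4KL$ epochs. With probability at
least $1-\delta$, its output satisfies
\begin{align}
  \varepsilon(\bar w,\bar\alpha)&\le\frac{\rho D_wD_\alpha}{mK}
  &&\text{in case (a)},\label{eq:ra}\\
  \varepsilon(\bar w,\bar\alpha)&\le\frac2{K^2}
  \Big(\frac{\rho^2D_\alpha^2}{\lambda m^2}+\frac{\lambda D_w^2}{n}\Big)
  &&\text{in case (b)},\label{eq:rb}\\
  \varepsilon(\bar w,\bar\alpha)&\le
  \frac{\lambda D_w^2+\gamma D_\alpha^2/m}{2((1+\vartheta)^K-1)}
  &&\text{in case (c)}.\label{eq:rc}
\end{align}
\end{theorem}

All proofs for this section are in Appendix~\ref{app:proofs}. Under the
assumptions of \cite{DSO} we have $D_w,D_\alpha=O(1)$ and $\rho=O(\sqrt m)$.
Then \eqref{eq:ra} is $O(L/(T\sqrt m))$ for every regularizer, which improves
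both $O(\sqrt{d/T})$ and $O(1/\sqrt T)$.

For $G$-Lipschitz losses the dual domain lies in $[-G,G]^m$, so the natural
radius is $D_\alpha=G\sqrt m$. A column of large norm can be split into several
lighter copies, and this gives a bound in terms of the row norms alone. Let
$\bar m\le m$ be the largest number of non-zero entries in a column.

\begin{corollary}\label{cor:lip}
Suppose that $\|x_i\|\le R$, that the losses are $G$-Lipschitz, and that
$D_\alpha=G\sqrt m$. Let $1\le N\le\min(m,d)$. There is an equivalent problem
with at most $2d$ columns and $|\Omega|+N\bar m$ non-zero entries, on which
R-DSO gives, with probability at least $1-\delta$, a solution of the original
problem with
\[
  \varepsilon(\bar w,\bar\alpha)\le\frac{4L\,RGD_w}{T\sqrt N}.
\]
In case (b), if every $\phi_j$ is minimized at $0$, it gives
\[
  P(\bar w)-\min_wf(w,\bar\alpha)\le\frac{64L^2R^2G^2}{\lambda NT^2}.
\]
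In case (c), it has $\vartheta=\min\{1,\sqrt{N/\kappa}\}$, where
$\kappa:=R^2/(\lambda\gamma)$.
\end{corollary}

The choice $N=\min(m,d)$ leaves at most $2md$ entries, so on dense data it at
most doubles their number. On sparse data the same is true of
$N=\min(m,|\Omega|/\bar m)$. The latter is of order $\min(m,d)$ when the
columns have comparable numbers of non-zero entries.

To turn epochs into time we use the cost model of \cite{DSO}. An update takes
time $T_{\rm u}$, sending $d$ numbers takes time $T_{\rm c}$, and shorter
messages cost proportionally less. Assume, as is done there, that the blocks
are balanced; Lemma~\ref{lem:load} gives conditions under which this holds.
Then an epoch takes time
\[
  O\big((|\Omega|+n)T_{\rm u}/p+(1+m/d)T_{\rm c}\big).
\]
The term $m/d$ comes from moving $\alpha$ between layouts along the ring. If
direct links are available for that step, a processor sends only $O(m/p)$
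numbers for it. For dense data with $d\ge m$, the time to reach gap $\epsilon$
on the ring is
\[
  \tilde O\Big(\Big(\frac{md\,T_{\rm u}}{p}+T_{\rm c}\Big)
  \Big(1+\frac{RGD_w}{\epsilon\sqrt m}\Big)\Big).
\]
As long as computation dominates communication, this is a linear speed-up, up
to logarithms, over accelerated serial variance reduction.

\subsection{Lower Bound}

A \emph{schedule} of $T$ epochs is a sequence of active areas
$\cA_1,\dots,\cA_{pT}\subseteq\{1,\dots,m\}\times\{1,\dots,d\}$, chosen
independently of the data, each with at most $3d/p$ positions in any row. A
variable is \emph{live} at the start if $0$ does not minimize its term of
$\Phi$. In inner iteration $t$, every variable that is joined to a live one by
a path of edges in $\Omega\cap\cA_t$ becomes live. A method is
\emph{zero-respecting} if it outputs $0$ for all variables that never become
live. No limit is placed on the work done inside an active area.

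With balanced blocks, this class contains DSO started at zero (with subgradients
of least norm), batch primal-dual methods implemented by rotations, and R-DSO.
For the last, note that \eqref{eq:update}, $\cP$ and the rounding all keep a
variable at zero until it is live.

\begin{theorem}\label{thm:lower}
Let $p\ge12$, $d\ge m$ and $R,G,D_w>0$, and let $T\le m/192$ be a positive
integer. There is a distribution over matrices whose rows and columns have norm
at most $R$, and over $G$-Lipschitz losses, with the following property. For
$\phi_j=0$ and $D_\alpha=G\sqrt m$, every zero-respecting method with any
schedule of $T$ epochs has
\[
  \EE\,\varepsilon(\bar w,\bar\alpha)\ge\frac{RGD_w}{1000\,T\sqrt m}.
\]
For $\phi_j(s)=s^2/2$ there is such a distribution with
$\EE[P(\bar w)-\min P]\ge R^2G^2/(2\cdot10^6\lambda mT^2)$.
\end{theorem}

In this range the number of epochs required by the first two bounds of
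Corollary~\ref{cor:lip}, with $N=m$, is optimal for this class up to a factor
$O(L)$.

\section{Related Work}\label{sec:related}

The table compares worst-case rates for Lipschitz losses and dense data, with
$R=G=D_w=1$ and logarithms omitted. Bounds stated in their sources for smooth,
strongly convex problems are converted by the usual smoothing and
regularization, which gives $\kappa=\Theta(\epsilon^{-2})$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Method & Error after $T$ epochs & Epochs in case (c)\\ \hline
DSO \cite{DSO}, under its own assumptions & $\sqrt{d/T}$ & --\\
Batch primal-dual \cite{Nem04,CP11} & $1/T$ & $1+\sqrt\kappa$\\
Accelerated DSCOVR \cite{DSCOVR} & $1/(T\sqrt p)$ & $1+\sqrt{\kappa/p}$\\
DASVRG \cite{DSVRG} & $\sqrt p/(T\sqrt m)$ & $1+\sqrt{\kappa p/m}$\\
R-DSO, $N=\min(m,d)$ & $1/(T\sqrt N)$ & $1+\sqrt{\kappa/N}$\\ \hline
Serial methods \cite{SPDC,Katyusha} & $1/(T\sqrt m)$ & $1+\sqrt{\kappa/m}$\\
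\hline
\end{tabular}
\end{center}

The closest work is DSCOVR \cite{DSCOVR}, which adds variance reduction and
acceleration to the doubly partitioned saddle-point problem. It samples blocks
independently and takes one gradient step per block, and its condition number
is at least the batch one. DASVRG \cite{DSVRG} stores extra random samples and
runs its stochastic loop on one machine at a time. We count each of its rounds
as an epoch, since the two take comparable work and traffic per processor. It
synchronizes less often than R-DSO, and the lower bound on rounds in
\cite{DSVRG} does not conflict with our result, because an epoch contains $p$
short rounds. R-DSO improves on both methods when $N\gg\max(p,m/p)$. When
$N\ll m/p$, the DASVRG bound remains better.

Other doubly distributed variance-reduced methods appear in \cite{NK16,FK18}.
Mini-batch versions of serial methods \cite{Katyusha} need a global sum for
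each mini-batch, and on the ring each sum takes a rotation. Jin et
al.~\cite{Reuse} solve Euclidean matrix games of bounded Frobenius norm with
$\tilde O(\epsilon^{-2/3})$ matrix-vector products. Charging only for products,
this is the rate $T^{-3/2}$, which is slower than ours for $T\ll N$. For a
single processor, variance reduction by single entries is due to Carmon et
al.~\cite{CJST20}.

Several of our tools are borrowed. Conflict-free blocks were used for matrix
factorization in \cite{Gemulla,RechtRe}. The anchor is that of SVRG
\cite{SVRG,PB16}, which \cite{DSO} used in experiments without analysis. The
pull towards $y$ resembles the local proximal term of DANE \cite{DANE}.
Measuring the noise only at the solution, so that the spectral norm drops out,
follows the analysis of variance-reduced proximal point methods under
independent sampling \cite{KJ23,SCR24}. The outer loop is a weighted hybrid
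proximal extragradient method \cite{SS99,Nem04}, which was combined with
variance reduction in \cite{CJST19}. Reusing randomness across accurately
solved subproblems is the idea of Jin et al.~\cite{Reuse}, and we implement it
by random rounding in the manner of Saks and Zhou \cite{SZ99}. The lower bound
adapts the chain constructions of \cite{Nes04,AS15}. To our knowledge, the
independence property of the ring and the resulting contraction for every $p$
(Lemmas~\ref{lem:ring} and~\ref{lem:stage}) are new.

\section{Discussion and Conclusion}

We have shown that the block rotation of DSO supports accelerated,
variance-reduced rates that do not depend on the number of processors. For
$d\ge m$ these rates are nearly optimal among zero-respecting methods with
data-independent schedules.

The guarantee is for a modified algorithm, and the modification has costs.
R-DSO is randomized, uses scalar proximal maps, and moves the dual variables
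between stages. It stores $L$ copies of the data, although
Lemma~\ref{lem:thin} reduces this to two copies in expectation at the price of
another logarithm. The constants are large and have not been optimized, and we
report no experiments. It remains open whether a single layout suffices, and
whether the rate $1/(T\sqrt m)$ can be reached at the same cost per epoch when
$d\ll m$ or when the columns are very unevenly sparse.

{\small
\begin{thebibliography}{99}
\bibitem{Katyusha} Z.~Allen-Zhu. Katyusha: The first direct acceleration of
stochastic gradient methods. \emph{JMLR}, 18, 2018.
\bibitem{AS15} Y.~Arjevani and O.~Shamir. Communication complexity of
distributed convex learning and optimization. In \emph{NIPS}, 2015.
\bibitem{CJST19} Y.~Carmon, Y.~Jin, A.~Sidford, and K.~Tian. Variance reduction
for matrix games. In \emph{NeurIPS}, 2019.
\bibitem{CJST20} Y.~Carmon, Y.~Jin, A.~Sidford, and K.~Tian. Coordinate methods
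for matrix games. In \emph{FOCS}, 2020.
\bibitem{CP11} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm
for convex problems with applications to imaging. \emph{J. Math. Imaging
Vision}, 40, 2011.
\bibitem{FK18} B.~Fang and D.~Klabjan. A stochastic large-scale machine
learning algorithm for distributed features and observations.
arXiv:1803.11287, 2018.
\bibitem{Gemulla} R.~Gemulla, E.~Nijkamp, P.~J. Haas, and Y.~Sismanis.
Large-scale matrix factorization with distributed stochastic gradient descent.
In \emph{KDD}, 2011.
\bibitem{Reuse} Y.~Jin, I.~Karmarkar, A.~Sidford, and J.~Wang. Reusing samples
in variance reduction. arXiv:2509.02526, 2025.
\bibitem{SVRG} R.~Johnson and T.~Zhang. Accelerating stochastic gradient
descent using predictive variance reduction. In \emph{NIPS}, 2013.
\bibitem{KJ23} A.~Khaled and C.~Jin. Faster federated optimization under
second-order similarity. In \emph{ICLR}, 2023.
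\bibitem{DSVRG} J.~D. Lee, Q.~Lin, T.~Ma, and T.~Yang. Distributed stochastic
variance reduced gradient methods and a lower bound for communication
complexity. arXiv:1507.07595, 2015.
\bibitem{DSO} S.~Matsushima, H.~Yun, X.~Zhang, and S.~V.~N. Vishwanathan.
Distributed stochastic optimization of the regularized risk. arXiv:1406.4363,
2014. A version appeared in \emph{ECML PKDD}, 2017.
\bibitem{NK16} A.~Nathan and D.~Klabjan. Optimization for large-scale machine
learning with distributed features and observations. arXiv:1610.10060, 2016.
\bibitem{Nem04} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$
for variational inequalities with Lipschitz continuous monotone operators and
smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 15, 2004.
\bibitem{Nes04} Y.~Nesterov. \emph{Introductory Lectures on Convex
Optimization}. Springer, 2004.
\bibitem{PB16} B.~Palaniappan and F.~Bach. Stochastic variance reduction
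methods for saddle-point problems. In \emph{NIPS}, 2016.
\bibitem{RechtRe} B.~Recht and C.~R\'e. Parallel stochastic gradient algorithms
for large-scale matrix completion. \emph{Math. Program. Comput.}, 5, 2013.
\bibitem{SCR24} A.~Sadiev, L.~Condat, and P.~Richt\'arik. Stochastic proximal
point methods for monotone inclusions under expected similarity.
arXiv:2405.14255, 2024.
\bibitem{SZ99} M.~Saks and S.~Zhou.
$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \emph{J. Comput.
System Sci.}, 58, 1999.
\bibitem{DANE} O.~Shamir, N.~Srebro, and T.~Zhang. Communication-efficient
distributed optimization using an approximate Newton-type method. In
\emph{ICML}, 2014.
\bibitem{SS99} M.~V. Solodov and B.~F. Svaiter. A hybrid approximate
extragradient-proximal point algorithm using the enlargement of a maximal
monotone operator. \emph{Set-Valued Anal.}, 7, 1999.
\bibitem{DSCOVR} L.~Xiao, A.~W. Yu, Q.~Lin, and W.~Chen. DSCOVR: Randomized
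primal-dual block coordinate algorithms for asynchronous distributed
optimization. \emph{JMLR}, 20, 2019.
\bibitem{SPDC} Y.~Zhang and L.~Xiao. Stochastic primal-dual coordinate method
for regularized empirical risk minimization. In \emph{ICML}, 2015.
\end{thebibliography}}

\appendix

\section{Implementation Details}

The degrees $n_a$ and the bound $\rho$ are computed when the data are
distributed. Each variable travels with $O(1)$ numbers, such as its coordinates
of $z,v,g,c^{k-1}$ and of the running average. To change layouts, every
variable steps from $q$ to $q-1$ in each inner iteration until it reaches its
new processor. Each message then contains a subset of the variables that one
processor held at the start.

Line~4 of Algorithm~\ref{alg:stage} multiplies all of $z-v$ by one scalar, so
it is carried out by changing a common scale factor. The values $y_a$ and
$n_a^E$ are needed only at the endpoints of edges in $E$. A local pass
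therefore takes $O(1+|E|)$ time.

\begin{lemma}\label{lem:load}
Let $\Lambda:=\ln(n^2L/\delta)$ and $n_{\max}:=\max_an_a$. Suppose that
$p\Lambda\le\min\{m,d,|\Omega|/n_{\max},\sqrt{|\Omega|}\}$. With probability at
least $1-\delta$, all $L$ layouts satisfy $|I_q|\le3m/p$, $|J_q|\le3d/p$ and
$|\Omega\cap(I_q\times J_{q'})|\le9|\Omega|/p^2$ for all $q,q'$.
\end{lemma}
For dense data the hypothesis is just $p\Lambda\le\min(m,d)$.
\begin{proof}
If $Y$ is a sum of independent variables in $[0,b]$, then
$\EE e^{Y/b}\le e^{2\EE Y/b}$. So $Y\le2\EE Y+b\Lambda$ except with probability
$e^{-\Lambda}$. This bounds $|I_q|$ and $|J_q|$. It also shows that each row
has at most $2n_{\max}/p+\Lambda$ non-zero entries in $J_{q'}$, and that the
columns in $J_{q'}$ have at most $2|\Omega|/p+\Lambda n_{\max}$ in total. Given
such column labels, apply the inequality to the row labels:
\[
  |\Omega\cap(I_q\times J_{q'})|\le
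  \frac{4|\Omega|}{p^2}+\frac{4\Lambda n_{\max}}p+\Lambda^2
  \le\frac{9|\Omega|}{p^2}.
\]
We have used $3p+mp+p^2\le n^2$ events per layout, and a union bound finishes
the proof.
\end{proof}

The next lemma reduces storage. Its proof uses Appendix~\ref{app:proofs}, which
does not depend on it.

\begin{lemma}\label{lem:thin}
Let $L=\lceil12000\ln(Kn^6/\delta)\rceil$. A variant of R-DSO stores $2|\Omega|$
entries in expectation, takes $O(KL)$ epochs, and satisfies the gap bounds of
Theorem~\ref{thm:main} with $\rho$ replaced by $24000L\rho$.
\end{lemma}
\begin{proof}
Keep one full copy of $X$ for computing products. For each layout, store each
entry independently with probability $1/L$. Let $S'$ equal $LS$ on the stored
edges and $0$ elsewhere, and put $C:=24000$. With the enlarged $\rho$, the rows
of $S$ have norm at most $1/(CL)$, so $S'$ satisfies \eqref{eq:normal}.

Given $v$, run the stage on $\Psi+\ip{(S-S')v}{\cdot}$ and $S'$, and let $z'$ be
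the solution of that subproblem. Its operator contains $(S'-S)(z^*-v)$ at the
point $z^*$. Strong monotonicity gives
\[
  \EE\|z'-z^*\|^2\le\EE\|(S'-S)(z^*-v)\|^2
  \le L\sum_{a,b}S_{ab}^2(z^*_b-v_b)^2\le\|z^*-v\|^2/C^2.
\]
Apply Lemma~\ref{lem:stage} conditionally on $S'$, and then Minkowski's
inequality. The root mean square distance from the output to $z^*$ is at most
$(1-\frac1{6000}+\frac2C)\|v-z^*\|=(1-\frac1{12000})\|v-z^*\|$. The proof of
Theorem~\ref{thm:main} uses the stages only through such a contraction, and
doubling $L$ compensates for the weaker constant.
\end{proof}

\section{Proofs}\label{app:proofs}

We first analyze one stage, for fixed $\Psi,S$ satisfying \eqref{eq:normal} and
a fixed anchor $v$. The local pass of processor $q$ in inner iteration $t$
draws its edges from its own random seed. The seeds are independent of each
other and of the layout. For a row $i$ and a column $j$, let
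\[
  \tau(i,j)=\tau(j,i):=(\pi(j)-\pi(i))\bmod p\in\{0,\dots,p-1\}
\]
be the inner iteration in which they meet. Rows and columns form the two
\emph{sides}. Let $y^t$ be the value of $y$ in inner iteration $t$.

\begin{lemma}\label{lem:ring}
Fix a variable $a$ and an inner iteration $t$ of the stage. Let $\cF_{a,t}$ be
the $\sigma$-field generated by all seeds, by the labels of all variables on
the side of $a$, and by $\min\{\tau(a,b),t\}$ for all $b$ on the other side.
Then $y^t_a$ is $\cF_{a,t}$-measurable, and for each $b$ on the other side,
\[
  \Pr[\tau(a,b)=t\mid\cF_{a,t}]=\frac{\mathbf 1\{\tau(a,b)\ge t\}}{p-t}.
\]
\end{lemma}
\begin{proof}
We claim that the values on processor $q$ after its local pass in inner
iteration $s$ are determined by the seeds and the sets
\[
  I_q,\dots,I_{q+s},\qquad J_q,\dots,J_{q+s}.
\]
The quantities $\psi_a,S,v,g,n_a$ do not depend on the layout, so the claim
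holds for $s=0$. For $s\ge1$, the pass uses the sets $I_q$ and $J_{q+s}$, the
row values left by processor $q$ in iteration $s-1$, and the column values left
by processor $q+1$ in iteration $s-1$. Line~4 acts on each coordinate
separately. The claim follows by induction.

For $t=0$ we have $y^0=v$, so let $t\ge1$. If $a$ is a row with label $q$, the
claim shows that $y_a^t$ depends on the column labels only through
$J_q,\dots,J_{q+t-1}$. If $a$ is a column with label $q$, it was on processor
$q-t+1$ in iteration $t-1$. So $y_a^t$ depends on the row labels only through
$I_{q-t+1},\dots,I_q$. In both cases these are the sets $\{b:\tau(a,b)=s\}$ for
$s<t$, which proves measurability.

Given the seeds and the labels on the side of $a$, the times $\tau(a,b)$ are
independent and uniform on $\{0,\dots,p-1\}$. This gives the formula.
\end{proof}

If $n_a=0$, line~1 of the stage sets $v_a=z_a^*$. This cannot increase
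$\|v-z^*\|$, so we may assume that it holds from the start. Put
$\Delta:=z^*-v$. For each ordered pair $(a,b)$ that forms an edge, define
\[
  \zeta_{ab}:=S_{ab}\Delta_b-\frac{(S\Delta)_a}{n_a}-\frac{\Delta_a}{n_a},
\]
and set $\zeta_{ab}:=0$ for other pairs. The first two terms are the numbers
$S_{ab}\Delta_b$ centered over the neighbors $b$ of $a$. Hence
\begin{equation}\label{eq:zeta}
  \sum_b\zeta_{ab}=-\Delta_a,\qquad
  \sum_{a,b}\zeta_{ab}^2\le\sum_{a,b}S_{ab}^2\Delta_b^2+\|\Delta\|^2
  \le2\|\Delta\|^2.
\end{equation}
For a set $E$ of edges, let $\vec E$ contain both orientations of each edge,
and put $\zeta_a^E:=\sum_{b:(a,b)\in\vec E}\zeta_{ab}$.

\begin{lemma}\label{lem:local}
Fix $E$ and $y$. Let $u:=y-z^*$ and
$Z_E:=\sum_{(a,b)\in\vec E}(S_{ab}^2u_b^2+\zeta_{ab}^2)$. The result $z$ of a
local pass over $E$ from $y$ satisfies
\[
  \EE\|z-z^*\|^2-\|u\|^2\le
  -2\eta\ip{u}{\zeta^E}+12\eta^2\|\zeta^E\|^2+7\eta^2Z_E.
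\]
\end{lemma}
\begin{proof}
Assume $E\ne\emptyset$. For the current point $z$ of the pass, write
$e:=z-z^*$, $\xi:=z-y=e-u$ and $D:=\|e\|^2-\|u\|^2$. The vector $\xi$ is
supported on the endpoints of $E$. By \eqref{eq:sub},
\[
  z_a^*=\prox_{(\eta_E/n_a)\psi_a}\Big(z_a^*-\frac{\eta_E}{n_a}(z^*+Sz^*)_a\Big).
\]
Compare this with \eqref{eq:update}, using $z_b-v_b=e_b+\Delta_b$ and
$z^*+Sz^*-g=\Delta+S\Delta$. Proximal maps are non-expansive, so an update on
$\{a,b\}$ leaves an error at $a$ of absolute value at most $|e_a-r_{ab}|$,
where
\[
  r_{ab}:=\frac{\xi_a}{4n_a^E}+\eta_E(S_{ab}e_b+\zeta_{ab}).
\]
The value $D^+$ of $D$ after one update therefore satisfies
\[
  |E|\;\EE[D^+-D\mid z]\le\sum_{(a,b)\in\vec E}(-2e_ar_{ab}+r_{ab}^2).
\]
By skew-symmetry, $\sum_{\vec E}S_{ab}e_ae_b=0$. Also
$2\ip e\xi=D+\|\xi\|^2$. Thus
\begin{align*}
  -2\sum_{\vec E}e_ar_{ab}
  &=-\tfrac14D-\tfrac14\|\xi\|^2-2\eta_E\ip u{\zeta^E}-2\eta_E\ip\xi{\zeta^E}\\
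  &\le-\tfrac14D-\big(\tfrac14-\tfrac1{10}\big)\|\xi\|^2
  -2\eta_E\ip u{\zeta^E}+10\eta_E^2\|\zeta^E\|^2.
\end{align*}
Next, $e_b=\xi_b+u_b$ and \eqref{eq:normal} give
\[
  \sum_{\vec E}r_{ab}^2\le\sum_{\vec E}\Big(\frac{\xi_a^2}{8(n_a^E)^2}
  +6\eta_E^2\big(S_{ab}^2\xi_b^2+S_{ab}^2u_b^2+\zeta_{ab}^2\big)\Big)
  \le\big(\tfrac18+6\eta_E^2\big)\|\xi\|^2+6\eta_E^2Z_E.
\]
Since $6\eta_E^2\le1/40$, the terms in $\|\xi\|^2$ have a non-positive sum. We
obtain
\[
  \EE[D^+\mid z]\le\Big(1-\frac1{4|E|}\Big)D+\frac Q{|E|},\qquad
  Q:=-2\eta_E\ip u{\zeta^E}+10\eta_E^2\|\zeta^E\|^2+6\eta_E^2Z_E.
\]
The number $Q$ is constant during the pass, and initially $D=0$. After $|E|$
updates, $\EE D\le\beta_EQ$. Finally, $\beta_E\eta_E=\eta$ and
$\beta_E\eta_E^2\le\frac87\eta^2$.
\end{proof}

The linear term in Lemma~\ref{lem:local} involves only the point at which the
pass begins. This is what allows us to apply Lemma~\ref{lem:ring}.

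\begin{lemma}\label{lem:stage}
For every $p\ge1$, the output $z$ of a stage with a random layout satisfies
\[
  \EE\|z-z^*\|^2\le\Big(1-\frac1{3000}\Big)\|v-z^*\|^2.
\]
\end{lemma}
\begin{proof}
Put $\mu:=\eta/p$. Let $e^t$ be the value of $z-z^*$ just before line~4 in inner
iteration $t$, and let $V_t:=\EE\|e^t\|^2$, with $V_{\lceil p/9\rceil}$ referring
to the output. Then $V_0=\|\Delta\|^2$. Fix $t\le\lceil p/9\rceil-1$, so that
$t\le p/9$. Write
\[
  u:=y^t-z^*,\qquad U:=(\EE\|u\|^2)^{1/2},\qquad
  \zeta_a^t:=\sum_b\zeta_{ab}\mathbf 1\{\tau(a,b)=t\},
\]
where sums over $b$ run over the neighbors of $a$. The processors work on
disjoint variables. Applying Lemma~\ref{lem:local} to each of them,
conditionally on the layout and the earlier seeds, gives
\begin{equation}\label{eq:step}
  V_{t+1}\le U^2-2\eta\EE\ip u{\zeta^t}+12\eta^2\EE\|\zeta^t\|^2
  +7\eta^2\,\EE\!\!\sum_{(a,b):\,\tau(a,b)=t}\!\!(S_{ab}^2u_b^2+\zeta_{ab}^2).
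\end{equation}

We begin with the terms of order $\eta^2$. For fixed $a$, the times $\tau(a,b)$
are independent and uniform. By \eqref{eq:zeta},
\[
  \EE\|\zeta^t\|^2=\frac{\|\Delta\|^2}{p^2}
  +\frac1p\Big(1-\frac1p\Big)\sum_{a,b}\zeta_{ab}^2\le\frac{2\|\Delta\|^2}p,
  \qquad
  \EE\sum_{\tau(a,b)=t}\zeta_{ab}^2\le\frac{2\|\Delta\|^2}p.
\]
Lemma~\ref{lem:ring}, applied to the variable $b$, and \eqref{eq:normal} give
\[
  \EE\sum_{\tau(a,b)=t}S_{ab}^2u_b^2\le\frac{U^2}{p-t}\le\frac{9U^2}{8p}.
\]
So the last two terms of \eqref{eq:step} add up to at most
$\mu\eta(38\|\Delta\|^2+8U^2)$.

For the linear term, Lemma~\ref{lem:ring} gives
$\EE[u_a\zeta_a^t]=\EE[u_aM_a]$, where
\[
  M_a:=\frac1{p-t}\sum_b\zeta_{ab}\mathbf 1\{\tau(a,b)\ge t\}.
\]
The indicators in this sum are independent, with mean $(p-t)/p$. By
\eqref{eq:zeta},
\[
  \EE M_a=-\frac{\Delta_a}p,\qquad
  \sum_a\operatorname{Var}M_a=\frac t{p^2(p-t)}\sum_{a,b}\zeta_{ab}^2
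  \le\frac{\|\Delta\|^2}{4p^2}.
\]
The Cauchy--Schwarz inequality now yields
\[
  -2\eta\EE\ip u{\zeta^t}\le2\mu\EE\ip u\Delta+\mu U\|\Delta\|
  \le2\mu\EE\ip u\Delta+\tfrac\mu2\big(U^2+\|\Delta\|^2\big).
\]

Line~4 says that $e^t=u+\mu(u+\Delta)$. Expanding the square gives
$U^2+2\mu\EE\ip u\Delta\le V_t-2\mu U^2$. Substituting these bounds into
\eqref{eq:step}, with $\eta=1/100$, we get
\[
  V_{t+1}\le V_t-\mu\big(1.42\,U^2-0.88\,\|\Delta\|^2\big).
\]
By convexity, $V_t\le(1+2\mu)\big((1+\mu)U^2+\mu\|\Delta\|^2\big)$. As
$\mu\le1/100$, this implies $\frac43V_t\le1.42\,U^2+0.12\,\|\Delta\|^2$. Hence
$V_{t+1}\le V_t-\mu(\frac43V_t-\|\Delta\|^2)$, that is,
\[
  V_{t+1}-\tfrac34\|\Delta\|^2\le
  \big(1-\tfrac43\mu\big)\big(V_t-\tfrac34\|\Delta\|^2\big).
\]
After $\lceil p/9\rceil$ inner iterations the mean squared error is at most
$(\frac34+\frac14e^{-1/675})\|\Delta\|^2\le(1-\frac1{3000})\|\Delta\|^2$.
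\end{proof}

We turn to the outer loop. In step $k$, write $r:=\|v^0-\cP(v^0)\|=n^4h$. Since
$\|S\|\le\sqrt n$, the map $\cP$ is $\sqrt n$-Lipschitz, and so
$r\le(1+\sqrt n)\|v^0-z^*\|$. For every $z$, the definition of $\cP$ gives
\begin{equation}\label{eq:resid}
  S(\cP(z)-z)\in\partial\Psi(\cP(z))+\cP(z)+S\cP(z).
\end{equation}
By strong monotonicity, $\|\cP(v^0)-z^*\|\le\sqrt n\,r$. As $1+\sqrt n\le n$,
we conclude that
\begin{equation}\label{eq:r}
  r/n\le\|v^0-z^*\|\le nr.
\end{equation}
Define the \emph{ideal run} to be Algorithm~\ref{alg:main} with $v^L$ replaced
by the exact solution $z^*$ in every step, and with the same
$\theta_1,\dots,\theta_K$.

\begin{lemma}\label{lem:reuse}
With probability at least $1-\delta$, the actual run and the ideal run produce
the same $z^k$ and $c^k$ for all $k\le K$.
\end{lemma}
\begin{proof}
In the ideal run, the objects $\Psi,S,v^0,h,z^*$ of step $k$ are functions of
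$\theta_1,\dots,\theta_{k-1}$ alone. Condition on these thresholds. Let
$\tilde v$ be the result of applying the $L$ stages to these ideal objects,
with the layouts $\pi^1,\dots,\pi^L$ and the seeds of step $k$. The input of
stage $l$ is independent of $\pi^l$ and of the seeds of that stage. So
Lemma~\ref{lem:stage} and \eqref{eq:r} give
\[
  \EE\|\tilde v-z^*\|\le e^{-L/6000}\,n^5h.
\]
Call step $k$ \emph{bad} if $h>0$ and
$[\tilde v]_{h,\theta_k}\ne[z^*]_{h,\theta_k}$.

For real $x,x'$ we have
$\Pr_\theta([x]_{h,\theta}\ne[x']_{h,\theta})\le|x-x'|/h$. For equal signs this
is the bound for a randomly shifted grid. For opposite signs it follows from
$\Pr_\theta([x]_{h,\theta}\ne0)\le|x|/h$. Since $\theta_k$ is independent of
$\tilde v$, step $k$ is bad with probability at most
\[
  \EE\|\tilde v-z^*\|_1/h\le n^{11/2}e^{-L/6000}\le\delta/K.
\]
If no step is bad, the two runs agree by induction on $k$. Indeed, if they
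share $c^{k-1}$, then the actual $v^L$ equals $\tilde v$, and both runs compute
the same $\hat z$.
\end{proof}

\begin{lemma}\label{lem:outer}
The output of the ideal run satisfies, for all $z=(w,\alpha)$,
\[
  f(\bar w,\alpha)-f(w,\bar\alpha)\le\frac{\|z\|_{H_0}^2}{2W_K}.
\]
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:rel}
  \|z^k-c^k\|_{H_k}\le\|z^k-c^{k-1}\|_{H_{k-1}}.
\end{equation}
The left side equals $\|S(z^+-\hat z)\|$. If $r=0$, then $\hat z=z^+=z^*$ and
it vanishes. Otherwise $\|\hat z-z^*\|\le\sqrt n\,h=rn^{-7/2}$, and hence
$\|z^+-z^*\|\le rn^{-3}$. So the left side is at most $2rn^{-5/2}$. By
\eqref{eq:params} and \eqref{eq:r}, the right side is at least
\[
  n^{-1/2}\|z^+-v^0\|\ge n^{-1/2}(r/n-r/n^3)\ge\tfrac12rn^{-3/2}.
\]
Since $n\ge4$, \eqref{eq:rel} follows.

Next, put $F^k:=(H_{k-1}c^{k-1}-H_kc^k)/\omega_k$. At $z=\hat z$,
\eqref{eq:resid} says that $-H_k^{1/2}c^k\in\partial\Psi(z^+)+Sz^+$.
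Multiplying by $H_k^{1/2}$ and using \eqref{eq:form} gives
$F^k\in\partial\Phi_0(z^k)+Bz^k$. Therefore
\begin{align*}
  f(w^k,\alpha)-f(w,\alpha^k)&=\Phi(z^k)-\Phi(z)+\ip{Bz^k}{z^k-z}\\
  &\le\ip{F^k}{z^k-z}+\tfrac12\|z^k\|_\Sigma^2-\tfrac12\|z\|_\Sigma^2
  =:\Gamma_k(z),
\end{align*}
where $z^k=(w^k,\alpha^k)$. Consider
$Q_k(z):=\sum_{l\le k}\omega_l\Gamma_l(z)-\frac12\|z\|_{H_0}^2$. This is a
quadratic with Hessian $-H_k$, and its gradient at $0$ is
$-\sum_{l\le k}\omega_lF^l=H_kc^k$. So
\[
  Q_k(z)=Q_k^*-\tfrac12\|z-c^k\|_{H_k}^2,\qquad Q_k^*:=\max Q_k.
\]
Since $\Gamma_k(z^k)=0$, we have $Q_k(z^k)=Q_{k-1}(z^k)$. With \eqref{eq:rel}
this gives $Q_k^*\le Q_{k-1}^*$. As $Q_0^*=0$, it follows that
$\sum_k\omega_k\Gamma_k(z)\le\frac12\|z\|_{H_0}^2$. Jensen's inequality
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The number of epochs is at most $K(3L+4)\le4KL$. Combine
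Lemmas~\ref{lem:reuse} and~\ref{lem:outer}, and insert $H_0$ from the table in
Section~\ref{sec:reform}. In the three cases, $W_K$ equals $K$, $K(K+1)/2$ and
$(1+\vartheta)^K-1$. This gives \eqref{eq:ra}--\eqref{eq:rc}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Let $X_j$ be the $j$-th column, and put
$k_j:=\max\{1,\lceil N\|X_j\|^2/(mR^2)\rceil\}$. Replace $X_j$ by $k_j$ copies
of $X_j/\sqrt{k_j}$. Give each copy the regularizer
$s\mapsto\phi_j(\sqrt{k_j}\,s)/k_j$, which keeps the modulus of strong
convexity. Since $\sum_j\|X_j\|^2\le mR^2$, we have $\sum_j(k_j-1)\le N$. This
gives the stated numbers of columns and entries. Row norms are unchanged, and
we may take $\rho=R\sqrt{m/N}$.

Let $f'$ be the new saddle function. Copying $w_j/\sqrt{k_j}$ into each of the
$k_j$ new coordinates preserves both $\|w\|$ and the value of the saddle
function. Conversely, given $\bar w'$, set
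$\bar w_j:=k_j^{-1/2}\sum_l\bar w'_{j,l}$. The predictions are unchanged, and
convexity of $\phi_j$ gives $f(\bar w,\alpha)\le f'(\bar w',\alpha)$. So the
gap for $f$ is at most the gap for $f'$.

The first bound now follows from \eqref{eq:ra} and $K\ge T/(4L)$. For the
second, strong convexity shows that the minimizer of $f'(\cdot,\bar\alpha)$ has
norm at most $\sqrt n\,\rho D_\alpha/(\lambda m)$, where $n$ refers to the new
problem. Take this number as $D_w$; in case (b) the algorithm does not depend
on $D_w$. Then \eqref{eq:rb} bounds the unrestricted gap by
$4\rho^2D_\alpha^2/(\lambda m^2K^2)=4R^2G^2/(\lambda NK^2)$. The last claim
follows by inserting $\rho$ into the definition of $\vartheta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $M:=96T$ and $\sigma:=D_w/\sqrt m$. Choose
$\lfloor m/M\rfloor\ge m/(192T)$ disjoint chains
$i_1,j_1,i_2,j_2,\dots,i_M,j_M$ of distinct row and column indices, uniformly
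at random. With $\mathbf e_j$ the standard basis vectors, set, for each chain,
\[
  x_{i_1}=\tfrac R{\sqrt2}\,\mathbf e_{j_1},\qquad
  \ell_{i_1}(s)=G\big|s-\tfrac{R\sigma}{\sqrt2}\big|,\qquad
  x_{i_l}=\tfrac R{\sqrt2}(\mathbf e_{j_l}-\mathbf e_{j_{l-1}})\quad(l\ge2).
\]
All other rows are zero, and all other losses are $G|s|$. Rows and columns have
norm at most $R$. Let $w^\circ$ equal $\sigma$ on the columns of the chains and
$0$ elsewhere. It has zero loss, and $\|w^\circ\|\le D_w$. If $\bar w_{j_M}=0$,
the triangle inequality shows that the losses of that chain at $\bar w$ add up
to at least $GR\sigma/\sqrt2$.

Fix a schedule and one chain. Initially only $i_1$ is live in it, so its
variables become live in order. Let $t_1:=1$, and for $l\ge2$ let $t_l$ be the
inner iteration in which $i_l$ becomes live, or $\infty$ if there is none. Put
$t_*:=\lfloor p/12\rfloor\ge p/24$. Call $l$ \emph{fast} if $t_l<\infty$ and
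$(i_l,j_l)\in\cA_t$ for some $t\le pT$ with $t_l\le t<t_l+t_*$.

The indices $i_1,j_1,\dots,i_l$ determine $t_l$. Given these indices, $j_l$ is
uniform on $d-l+1\ge d/2$ columns. At most $3dt_*/p\le d/4$ of those columns
make $l$ fast. So the expected number of fast indices is at most $48T$.

Suppose that $j_M$ becomes live. Every index that is not fast causes a delay of
at least $t_*$ inner iterations, so there are at most $pT/t_*\le24T$ such
indices. Then at least $72T$ indices are fast. By Markov's inequality this has
probability at most $2/3$. Summing over the chains, the expected average loss
at $\bar w$ is at least
\[
  \frac1m\cdot\frac m{192T}\cdot\frac13\cdot\frac{GR\sigma}{\sqrt2}
  \ge\frac{RGD_w}{1000\,T\sqrt m}.
\]
For $\phi_j=0$ we have
$\varepsilon(\bar w,\bar\alpha)\ge P(\bar w)-P(w^\circ)$ and $P(w^\circ)=0$,
which proves the first claim. For $\phi_j(s)=s^2/2$ we have
$P(w^\circ)\le\lambda D_w^2/2$. The choice $D_w=RG/(1000\lambda T\sqrt m)$
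proves the second.
\end{proof}

\end{document}
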